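\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}

\title{Constant bets and forecasts nearly dominate every lower confidence sequence for a changing mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lower confidence sequence (CS) for a changing mean bounds the running average conditional expectation of an adapted process, uniformly in time. The standard constructions mix exponential supermartingales over a constant bet. This work proves a converse: \emph{every} valid construction is nearly dominated by one of this form, on all data sequences simultaneously. Specifically, in any convex model, each value excluded by a level-$\alpha$ lower CS is also excluded by one of a fixed grid of constant bets at the threshold $1/(\alpha \operatorname{polylog}(1/\alpha))$, with no dependence on the horizon or the model. For non-negative observations with arbitrarily heavy right tails, the supermartingales can be taken to be those of \citet{mineiro2022}, whose only input is a forecast of the next observation. At any fixed level, the least slack achievable on an arbitrary set of $[0,1]$-valued sequences is $\Phi^{-1}(1-\alpha/2)\sqrt{v}+O(1+v^{1/3})$, where $v$ is the minimax square loss of forecasting that set. Inference for a changing mean is therefore equivalent to online prediction.
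\end{abstract}

\section{Introduction}

In online experiments and off-policy evaluation the quantity being measured drifts, often in response to earlier observations. The accepted estimand in this situation is the running average conditional expectation, and the accepted way to bound it is a recipe \citep{howard2021,mineiro2022,waudby2022,chugg2025}: fix a bet $\lambda$, forecast each observation, charge an exponential supermartingale for the forecast errors, and mix over $\lambda$. The recipe looks restrictive. Much of the power of betting methods for a \emph{fixed} mean comes from changing the bet as data arrive, but here a changing bet changes the estimand. The recipe also pays for errors made online, even when the data look regular in hindsight.

\citet{mineiro2022} found a version of the recipe which tolerates infinite variance, and showed that it dominates one competitor, the empirical Bernstein supermartingale. This work shows that it nearly dominates all competitors. The competitor may be any function of the data that has the coverage guarantee, including a fixed-sample bound that inspects the whole sample. The comparison holds on every data sequence, so it needs no stationarity, no variance, and no large-sample limit.

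\subsection{Contributions}

In \cref{sec:derivations} we prove that constant bets form an approximately complete class in every convex model (\cref{thm:complete}). The loss in $\log(1/\alpha)$ is $O(\log\log(1/\alpha))$, and this order is necessary (\cref{prop:missing}). For non-negative observations we deduce that every lower CS is nearly matched by a mixture of Mineiro's supermartingales (\cref{cor:dominance}), and we obtain a lower bound on the slack under each individual process (\cref{cor:oracle}). These results are sharp as $\alpha\to0$. For fixed $\alpha$, \cref{thm:fixed} determines the optimal slack on every set of data sequences, up to constants in general and with the exact leading constant for bounded observations. \Cref{sec:examples} contains examples.

\section{Related Work}

\citet{howard2020,howard2021} derive a large family of time-uniform inequalities from exponential supermartingales, among them the empirical Bernstein CS for a changing mean. \citet{mineiro2022} and \citet{chugg2025} give other forecast-based supermartingales, and \citet{kato2020} uses a prior guess in a related way. We show that, up to lower order terms, a sharper inequality cannot improve on that of \citet{mineiro2022}. Only better forecasts can.

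\citet{ramdas2020} prove that admissible anytime-valid procedures are built from non-negative martingales. Their representation uses a separate martingale for each law in the model and does not say how these martingales depend on the estimand. \citet{clerico2024,clerico2026} gives the closest complete class theorems: for a hypothesis that imposes the same constraint on every conditional law, all e-processes are dominated by explicit betting processes. Our hypotheses constrain only a \emph{sum} of conditional means, which the process may allocate adaptively across rounds, so those theorems do not apply.

\citet{shekhar2023} prove lower bounds on CS widths for i.i.d.\ data. \citet{juditsky2009} show that estimators derived from Chernoff bounds are nearly minimax in convex models with independent observations. In randomness certification, products of one-round factors attain the optimal asymptotic rate on i.i.d.\ data \citep{zhang2018,patra2023}. These results compare risks or rates. Ours compares against an arbitrary procedure on each data sequence.

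\citet{rakhlin2015} prove an equivalence between regret inequalities and tail bounds for suprema of martingales over a function class. They extract forecasters from probabilistic statements by a minimax argument, following \citet{abernethy2009}, and so do we. Our starting point is a single coverage statement at one level, with an arbitrary data-dependent boundary. We also use the reverse information projection \citep{li1999,grunwald2024,larsson2025}, in a penalized form. The new steps in \cref{thm:complete} are an interpolation between projections under a predictable budget, and an induction over the size of the bet which removes the horizon.

\section{Derivations}
\label{sec:derivations}

We work with sums. Dividing by $t$ gives the statements for averages.

\begin{definition}[Convex model]
A convex model consists of a set $\cZ$ of symbols; a convex set $\cP$ of countably supported distributions on $\cZ$, such that each symbol has positive mass under some member; and a convex function $\theta:\cP\to[0,\infty)$. A \emph{history} is a finite string $h=(z_1,\dots,z_t)$, with prefixes $h_s$. A \emph{process} assigns to each history a law $P_h\in\cP$ for the next symbol. It generates random histories $H_t$ and has the estimand $A(h)\doteq\sum_{s\le t}\theta(P_{h_{s-1}})$. A \emph{level-$\alpha$ lower CS} is a real function $L$ on histories such that, under every process,
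$$\Pr\left(\exists t\ge0: L(H_t)>A(H_t)\right)\le\alpha .$$
\end{definition}
\noindent Coverage is required only for discrete laws, so any non-randomized CS that is valid in the usual sense qualifies. So does a fixed-sample bound, on setting $L=0$ at all other times.

\begin{definition}[Constant-bet strategy]
For $\lambda>0$, let $\cU_\lambda$ be the set of functions $U\ge0$ on histories with $U(\emptyset)\le1$ and
$$\sum_z P(z)\,U(hz)\le e^{\lambda\theta(P)}\,U(h)\qquad\text{for all $h$ and all $P\in\cP$}.$$
\end{definition}
\noindent Thus $U(H_t)e^{-\lambda A(H_t)}$ is a non-negative supermartingale under every process. We use the notation
$$
\ell\doteq\log\frac1\alpha,\qquad n\doteq\lceil\ell\rceil,\qquad r\doteq\lceil\log n\rceil,\qquad \lambda_j\doteq e^{j/n},\qquad \pi_j\doteq\frac{1}{3n\left(1+|\log\lambda_j|\right)^2}\qquad(j\in\mathbb Z).
$$
Since $\sum_j\pi_j\le(1+2n)/(3n)\le1$, Ville's inequality shows that for any $U_j\in\cU_{\lambda_j}$ the discrete mixture
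\begin{equation}
\label{eqn:mixture}
\tilde L(h)\doteq\sup\Big\{a\in\mathbb R:\sum_j\pi_jU_j(h)e^{-\lambda_ja}\ge\frac1\alpha\Big\}
\end{equation}
has level-$\alpha$ coverage.

\subsection{Statistical Considerations}

\paragraph{Completeness} The main result reverses the construction above.

\begin{restatable}[Completeness]{theorem}{complete}
\label{thm:complete}
In any convex model, let $L$ be a level-$\alpha$ lower CS with $\alpha<1/e$, and let
$$\ell_*\doteq\ell-4\log\left(6n(r+2)\right)=\ell-O(\log(2\ell)).$$
There are $U_j\in\cU_{\lambda_j}$, $j\in\mathbb Z$, such that for every history $h$ and every $a$ with $0\le a<L(h)$, some $j$ satisfies
$$
U_j(h)\,e^{-\lambda_ja}\ge e^{\ell_*}\qquad\text{and}\qquad\frac{1}{8nL(h)}\le\lambda_j\le\frac{3n}{L(h)-a}.
$$
\end{restatable}
\begin{proof}
See \cref{app:complete}.
\end{proof}
\noindent The strategies are chosen once and serve all histories of all lengths. The grid does not depend on $L$, and only logarithmically many bets are eligible at a given $(h,a)$. For example, whenever $L(h)\ge1$, the mixture in \cref{eqn:mixture} has wealth at least $e^{\ell_*}/\big(3n(1+\log(8nL(h)))^2\big)$ at $a=L(h)-1$.

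\paragraph{Heavy Tailed Dominance} For non-negative observations the strategies are explicit.

\begin{definition}[Non-negative model]
Each symbol has a value $x(z)\ge0$, and some symbol $z_\circ$ has value $0$. The set $\cP$ contains all countably supported laws under which $x$ has finite mean, and $\theta$ is that mean. Write $X_s\doteq x(z_s)$ and $S(h)\doteq\sum_{s\le t}X_s$. The \emph{slack} of $L$ is $S-L$. A \emph{forecaster} is a real function $\hat X$ on histories, with $\hat X_s\doteq\hat X(h_{s-1})$. It is a \emph{$\lambda$-forecaster} if it takes values in $[0,1/\lambda]$.
\end{definition}
\noindent Symbols may carry side information, such as the covariates of the next round. A $\lambda$-forecaster defines
\begin{equation}
\label{eqn:heavy}
U(h)=\prod_{s\le t}e^{\lambda\hat X_s}\big(1+\lambda(X_s-\hat X_s)\big)=e^{\lambda S(h)-G(h)},\qquad G(h)\doteq\sum_{s\le t}g\big(\lambda(X_s-\hat X_s)\big),
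\end{equation}
where $g(y)\doteq y-\log(1+y)\in[0,\infty]$. This $U$ lies in $\cU_\lambda$ because $1+y\le e^y$. The process $Ue^{-\lambda A}$ is the supermartingale of \citet[Definition 1]{mineiro2022}, stated there for $\lambda<1$, forecasts in $[0,1]$, and conditional means at most $1$.

\begin{restatable}[Normal form]{lemma}{normalform}
\label{lem:normal}
In the non-negative model, every member of $\cU_\lambda$ is bounded above by \cref{eqn:heavy} for some $\lambda$-forecaster with values in $[0,\sup_zx(z)]$. If $\cP$ is restricted to means at most $1$, the same holds with forecasts at most $1$, provided that factors $e^\lambda(1+\gamma_s(X_s-1))$ with predictable $\gamma_s\in[\lambda,1]$ are also allowed.
\end{restatable}
\begin{proof}
See \cref{app:heavy}.
\end{proof}
\noindent A known bound on the mean therefore adds exactly one move, which is to raise the stake when the forecast sits at the bound. From here on we use the non-negative model without that restriction. Given $\lambda_j$-forecasters with losses $G_j$, keeping one term of \cref{eqn:mixture} shows that
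\begin{equation}
\label{eqn:upper}
S(h)-\tilde L(h)\le\inf_j\frac{\ell+\log(1/\pi_j)+G_j(h)}{\lambda_j}.
\end{equation}

\begin{restatable}[Dominance]{corollary}{dominance}
\label{cor:dominance}
Let $L$ be a level-$\alpha$ lower CS in the non-negative model, with $\ell_*>0$. There are $\lambda_j$-forecasters such that, on every history with $L(h)>0$, the slack $w\doteq S(h)-L(h)$ satisfies
\begin{equation}
\label{eqn:lower}
w\ge\inf_{j:\ \lambda_j\ge1/(8nL(h))}\frac{\ell_*+G_j(h)}{\lambda_j},
\end{equation}
and their mixture, at the same level $\alpha$, satisfies
$$
S(h)-\tilde L(h)\le w\cdot\frac{\ell+\log(3n)+2\log\left(1+|\log(w/\ell_*)|\right)}{\ell_*}.
$$
\end{restatable}
\begin{proof}
See \cref{app:heavy}.
\end{proof}
\noindent As $\alpha\to0$ the last factor is $1+O\big((\log\ell+\log(1+|\log w|))/\ell\big)$, with an absolute constant. Histories with $L(h)\le0$ need no comparison, since $A\ge0$.

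The best forecast under a given process is generally not the conditional mean. Let $\hat X^*_s(\lambda)$ be the largest $m\in[0,1/\lambda]$ with $\E_{s-1}\left[(1+\lambda(X_s-m))^{-1}\right]\le1$, and let $G^*_j$ be the loss of this forecaster at $\lambda_j$.

\begin{restatable}[Oracle bound]{corollary}{oracle}
\label{cor:oracle}
Let $L$ be as in \cref{cor:dominance} and let $\delta\in(0,1)$. Under any process, with probability at least $1-\delta$, every $t$ with $L(H_t)>0$ satisfies
$$
S(H_t)-L(H_t)\ge\inf_{j:\ \lambda_j\ge1/(8nL(H_t))}\frac{\ell_*-\log(1/(\delta\pi_j))+G^*_j(H_t)}{\lambda_j}.
$$
\end{restatable}
\begin{proof}
See \cref{app:heavy}.
\end{proof}
\noindent This applies even if $L$ was designed for the process in question. By \cref{eqn:upper}, the mixture with the oracle forecasts attains the same expression with $\ell+\log(1/\pi_j)$ in place of $\ell_*-\log(1/(\delta\pi_j))$.

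\paragraph{Fixed Confidence Level} With our constants, $\ell_*$ is positive only for $\alpha$ below roughly $10^{-12}$. Conventional levels need a different argument. For a non-empty set $R$ of histories define
$$
w_\alpha(R)\doteq\inf_L\sup_{h\in R}\big(S(h)-L(h)\big),\qquad v(R)\doteq\inf_{\hat X}\sup_{h\in R}V(h),\qquad V(h)\doteq\sum_{s\le t}(X_s-\hat X_s)^2,
$$
where $L$ ranges over level-$\alpha$ lower CSs and $\hat X$ over forecasters. Let $b(R)\ge0$ be the supremum of the observations occurring in $R$, and let $\zeta_\alpha\doteq\Phi^{-1}(1-\alpha/2)$, with $\Phi$ the standard normal distribution function.

\begin{restatable}[Optimal slack]{theorem}{fixedlevel}
\label{thm:fixed}
For every $\alpha\in(0,1)$ there is a constant $C_\alpha$ such that the following holds for every $R$, with $v=v(R)$ and $b=b(R)$. If $v$ or $b$ is infinite then $w_\alpha(R)=\infty$. Otherwise
$$
w_\alpha(R)\ge(1-\alpha)\,b\qquad\text{and}\qquad\left|w_\alpha(R)-\zeta_\alpha\sqrt v\right|\le C_\alpha\big(b+(bv)^{1/3}\big).
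$$
In particular $w_\alpha(R)\asymp\sqrt v+b$, with constants depending only on $\alpha$.
\end{restatable}
\begin{proof}
See \cref{app:fixed}.
\end{proof}
\noindent The two-sided quantile appears in a one-sided problem, even at a fixed sample size, because a process can turn deterministic once the bound has failed.

\begin{restatable}[One forecaster]{corollary}{oneforecaster}
\label{cor:one}
Suppose $x\le1$, and let $L$ be a lower CS at any level $\alpha\in(0,1)$. There is a single forecaster such that, on every history,
$$S(h)-L(h)\ge\zeta_\alpha\sqrt{V(h)}-C'_\alpha\big(1+V(h)^{1/3}\big),$$
where $C'_\alpha$ depends only on $\alpha$.
\end{restatable}
\begin{proof}
See \cref{app:fixed}.
\end{proof}
\noindent With this forecaster, the stitched empirical Bernstein CS of \citet{howard2021} has slack $O_\alpha(\sqrt{V\log\log V})$ for large $V$. Hence every valid variance-adaptive bound for bounded observations is, up to an iterated logarithm, no better than empirical Bernstein with suitable forecasts. \Cref{thm:fixed} also shows that the loss in \cref{thm:complete} has the right order, for the same reason that Hoeffding's inequality has a missing factor \citep{talagrand1995}.

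\begin{restatable}[Necessary loss]{proposition}{missing}
\label{prop:missing}
In the non-negative model on $\{0,1\}$, \cref{thm:complete} is false if $\ell_*$ is replaced by any number larger than $\zeta_\alpha^2/2=\ell-\frac12\log\ell+O(1)$.
\end{restatable}
\begin{proof}
See \cref{app:fixed}.
\end{proof}

\subsection{Computational Considerations}

Given the forecasts, \cref{eqn:mixture} needs one running sum per bet, and dropping bets preserves coverage. The forecasters above, however, come from minimax and compactness arguments. We do not claim that they can be computed efficiently from $L$. If $\cZ$ is countable, as with rational or floating point data, they are automatically measurable. For continuous data we have the following.

\begin{restatable}[Borel forecasters]{lemma}{borel}
\label{lem:borel}
If $\cZ$ is a separable metric space, $x$ is continuous, and $L$ is continuous on each $\cZ^t$, then the forecasters in \cref{cor:dominance,cor:one} can be chosen Borel measurable.
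\end{restatable}
\begin{proof}
See \cref{app:heavy}.
\end{proof}
\noindent With Borel forecasters, \cref{eqn:mixture} covers under every process with finite conditional means, discrete or not. For discontinuous $L$ on uncountable $\cZ$, all the pathwise inequalities hold, but we assert coverage of $\tilde L$ only for discrete processes.

\section{Examples}
\label{sec:examples}

Consider regression adjustment in hindsight. Each binary observation is preceded by a covariate in $[0,1]$, the first being $1/2$. Let $R$ contain the histories of length $t$ that some member of a class $\mathcal F$ fits without error. If $\mathcal F$ is finite, exponential weights give $v(R)\le2\log|\mathcal F|$, so slack $O_\alpha(1+\sqrt{\log|\mathcal F|})$ is attainable for every $t$. If $\mathcal F$ is the class of thresholds, bisection makes every sequence of labels possible, so $v(R)=t/4$ and $w_\alpha(R)\sim\zeta_\alpha\sqrt t/2$. A perfect fit by this one-parameter model thus yields no first-order gain in the worst case. In general, \cref{thm:fixed} turns each lower bound on the loss of online regression into a lower bound on the slack of every CS.

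Consider next off-policy evaluation \citep{waudby2022}. A symbol is a pair $(W,Y)\in[0,\infty)\times[0,1]$ of importance weight and reward, $\cP$ is defined by $\E W=1$, and $\theta=\E[WY]$. This is a convex model. Hence \cref{thm:complete} applies to every lower CS for the running average policy value, with no bound on the weights or their variance.

\section{Discussion}

The restriction to constant bets was adopted because it keeps the estimand unweighted. \Cref{thm:complete} shows that it costs almost nothing. Whatever a procedure gains from adaptivity or hindsight can also be gained through the forecasts, and for non-negative observations the loss to be minimized is the function $g$ in Mineiro's supermartingale.

Several questions remain. The optimal coefficient of $\log\ell$ in $\ell-\ell_*$ lies between $1/2$ and $4$. The proof locates a sign change along a line of bets, so it does not cover joint confidence regions for vector estimands. It also uses processes that react to the past, so it says nothing about procedures that are valid only for independent observations.

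\newpage
\appendix

\section{Completeness}
\label{app:complete}

The set $\cU_\lambda$ is convex and contains the constants $0$ and $1$, the latter because $\theta\ge0$. It is pointwise bounded, since $U(hz)\le U(h)e^{\lambda\theta(P)}/P(z)$ for any $P$ charging $z$. It is closed under pointwise limits, since a sum of non-negative terms is lower semicontinuous. By Tychonoff's theorem it is compact in the product topology. In this appendix the \emph{wealth} of $U\in\cU_\lambda$ at $h$ means $U(h)e^{-\lambda L(h)}$. Note that $n\ge2$ and $r\ge1$, and put
$$N\doteq n(r+1),\qquad\Gamma\doteq\frac{1}{324\,nN^2\alpha}.$$

\subsection{Proof of \cref{thm:complete}}

The proof raises the bet in stages. The next lemma says that if a bet roughly breaks even on a set of histories, then on each of them either a nearby bet wins, or a larger bet roughly breaks even.

\begin{lemma}[One stage]
\label{lem:stage}
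Let $R$ be a finite set of histories and let $\kappa>0$. Suppose some $\bar U\in\cU_\kappa$ has wealth at least $1/64$ on all of $R$. Let $\beta_i\doteq\kappa e^{i/n-r}$ for $0\le i\le N$, so that $\beta_0\le\kappa/n$ and $\beta_N=e\kappa$. Then there are strategies in $\cU_{\beta_0},\dots,\cU_{\beta_N}$ whose wealths $W_0,\dots,W_N$ satisfy, for every $h\in R$,
$$\max_{i<N}W_i(h)\ge\frac{\Gamma}{4N}\qquad\text{or}\qquad W_N(h)\ge\frac1{32}.$$
\end{lemma}

\complete*
\begin{proof}
For fixed $(h,a)$, the conclusion is a finite union of closed conditions on the compact space $\prod_j\cU_{\lambda_j}$. By the finite intersection property it suffices to treat a finite set of histories, all with $L(h)>0$. Let $k(h)$ be the largest integer with $e^{k(h)}L(h)\le1$, and let $k_0\doteq\min_hk(h)$.

For $k\ge k_0$ we construct a set $R_k$ and a strategy $\bar U_k\in\cU_{e^k}$ with wealth at least $1/64$ on $R_k$. Start from $R_{k_0}\doteq\{h:k(h)=k_0\}$ and $\bar U_{k_0}\doteq1$. At stage $k$, apply \cref{lem:stage} to $R_k$ with $\kappa=e^k$. This gives $U_{k,j}\in\cU_{\lambda_j}$ for $n(k-r)\le j<n(k+1)$, and one further strategy $U'\in\cU_{e^{k+1}}$. Call $h\in R_k$ \emph{settled} if the first alternative of the lemma holds. Let $R_{k+1}$ consist of the unsettled members of $R_k$ and the histories with $k(h)=k+1$, and let $\bar U_{k+1}\doteq(1+U')/2$. Its wealth is at least $1/64$ on the former and at least $1/(2e)$ on the latter.

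For each $j$, at most $r+1$ stages produce a strategy $U_{k,j}$. Add these together, add $\bar U_{j/n}$ if it is defined, and divide by $r+2$. The result $U_j$ belongs to $\cU_{\lambda_j}$.

Fix $h$ and $0\le a<L(h)$. Let $k$ be the least integer with $e^k(L(h)-a)\ge n$. Then $k>k(h)$ and $e^k\le3n/(L(h)-a)$. If $h$ was settled at a stage before $k$, then some $j$ with $e^{k(h)-r}\le\lambda_j\le e^k$ has
$$U_j(h)e^{-\lambda_ja}\ge\frac{\Gamma}{4N(r+2)}=\frac{1}{1296\,n^4(r+1)^3(r+2)\,\alpha}\ge e^{\ell_*}.$$
Otherwise $h\in R_k$, and $j=nk$ gives
$$U_j(h)e^{-\lambda_ja}\ge\frac{\exp\left(e^k(L(h)-a)\right)}{64(r+2)}\ge\frac{e^n}{64(r+2)}\ge e^{\ell_*}.$$
In both cases $\lambda_j\ge e^{k(h)-r}\ge1/(e^2nL(h))\ge1/(8nL(h))$.
\end{proof}

\subsection{Proof of \cref{lem:stage}}

\begin{proof}
We may assume $R$ is non-empty. We will show that for every probability distribution $\nu$ on $R$ there are strategies for which the event
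$$B\doteq\left\{W_N<1/8\ \text{ and }\ W_i<\Gamma\text{ for all }i<N\right\}$$
has $\nu(B)\le1/2$. Then $f\doteq8W_N+\Gamma^{-1}\sum_{i<N}W_i$ has $\E_\nu f\ge1/2$. As the strategies vary, $f$ ranges over a compact convex subset of $\mathbb R^R$. The minimax theorem therefore gives one choice of strategies with $f\ge1/2$ on all of $R$, which implies the lemma.

Fix $\nu$, and shrink $R$ to its support.

\emph{Step 1: scenarios.} Let $T$ be the set of proper prefixes of members of $R$, and let $F$ be the finite set of symbols occurring in $R$. Reveal $H\sim\nu$ one symbol at a time. Given that $H$ begins with $u$, let $\sigma(u)$ be the probability that $H=u$. For $u\in T$, let $q_u$ be the law of the next symbol given that $H$ continues past $u$. Thus
$$\nu(h)=\sigma(h)\prod_{s\le t}\left(1-\sigma(h_{s-1})\right)q_{h_{s-1}}(z_s).$$
Let $\cK\subset[0,1]^F\times[0,\infty)$ be the closure of $\{(P|_F,a):P\in\cP,\ a\ge\theta(P)\}$. It is convex. A \emph{scenario} assigns a point $(p_u,a_u)\in\cK$ to each $u\in T$. Its likelihood ratio and its margin are
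$$\rho(h)\doteq\prod_{s\le t}\frac{p_{h_{s-1}}(z_s)}{q_{h_{s-1}}(z_s)},\qquad D(h)\doteq\sum_{s\le t}a_{h_{s-1}}-L(h)\qquad(h\in R).$$
Every scenario satisfies
\begin{equation}
\label{eqn:three}
\text{(i) }\E_\nu[\rho]\le1,\qquad\text{(ii) }\E_\nu\left[\rho\,1_{D<0}\right]\le\alpha,\qquad\text{(iii) }\E_\nu\left[\rho\,e^{-\kappa D}\right]\le64.
\end{equation}
The left sides are lower semicontinuous in the finitely many points $(p_u,a_u)$, so to prove this we may assume $p_u=P_u|_F$ and $a_u\ge\theta(P_u)$ with $P_u\in\cP$. Extend $(P_u)_{u\in T}$ to a process. Using independent randomness, stop it at each $u\in T\cup R$ with probability $\sigma(u)$, and stop it on leaving $T\cup R$. It stops at $h\in R$ with probability $\nu(h)\rho(h)$, which gives (i). Since $A-L\le D$ on $R$, coverage gives (ii). Since $e^{-\kappa D}\le64\,\bar Ue^{-\kappa A}$ on $R$, optional stopping gives (iii).

\emph{Step 2: projections.} For $u\in T$ and $0\le i\le N$, let $(p^i_u,a^i_u)$ minimize
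$$-\sum_zq_u(z)\log p(z)+\beta_ia\qquad\text{over }(p,a)\in\cK.$$
Here and below, sums over $z$ run over the support of $q_u$. The objective is finite somewhere, because $\cP$ is convex and charges every symbol, and its sublevel sets are compact. So a minimizer exists, and $p^i_u>0$ on the support of $q_u$. Differentiating along the segment from the minimizer to any $(p,a)\in\cK$ gives
\begin{equation}
\label{eqn:foc}
\sum_zq_u(z)\frac{p(z)}{p^i_u(z)}\le1+\beta_i(a-a^i_u)\le e^{\beta_i(a-a^i_u)}.
\end{equation}
Comparing the minimizers for $i$ and $i+1$ in both objectives, and adding, gives $a^i_u\ge a^{i+1}_u$.

Let $\rho_i$ and $D_i$ belong to the scenario $(p^i,a^i)$. Define a strategy by $U(\emptyset)=1$ and
$$U(uz)\doteq U(u)\,e^{\beta_ia^i_u}\,q_u(z)/p^i_u(z)\quad\text{if $u\in T$ and $q_u(z)>0$},$$
with $U(uz)\doteq0$ otherwise. By \cref{eqn:foc} it belongs to $\cU_{\beta_i}$. These are the strategies we use. Their wealths on $R$ are
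\begin{equation}
\label{eqn:wealth}
W_i=e^{\beta_iD_i}/\rho_i.
\end{equation}

\emph{Step 3: interpolation under a budget.} The margin may drop by an arbitrarily large amount between $i$ and $i+1$, so we need scenarios in between. Fix $i<N$. Along a history let
$$\Delta_s\doteq\sum_{s'\le s}\left(a^i_{h_{s'-1}}-a^{i+1}_{h_{s'-1}}\right),\qquad M_s\doteq e^{-\beta_{i+1}\Delta_s}\prod_{s'\le s}\frac{p^i_{h_{s'-1}}(z_{s'})}{p^{i+1}_{h_{s'-1}}(z_{s'})}.$$
Then $\Delta_s$ is non-decreasing and is determined by $h_{s-1}$. Apply \cref{eqn:foc} at index $i+1$ to $(p,a)=(p^i_u,a^i_u)$. It shows that $M$, held constant after $H$ ends, is a supermartingale under $\nu$ with $M_0=1$. Writing $M^*_i$ for its maximum, Ville's inequality gives
\begin{equation}
\label{eqn:max}
\nu\left(M^*_i>8N\right)\le1/(8N).
\end{equation}

For $m\in\{1,\dots,n\}$ set the budget $d\doteq m/\beta_i$. Let $\gamma_s\doteq1$ if $\Delta_s\le d$, let $\gamma_s\doteq0$ if $\Delta_{s-1}>d$, and let $\gamma_s\doteq(d-\Delta_{s-1})/(\Delta_s-\Delta_{s-1})$ at the step, if any, where $\Delta_{s-1}\le d<\Delta_s$. Since $\gamma_s$ is determined by $h_{s-1}$, using
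$$(1-\gamma_s)\,(p^i,a^i)+\gamma_s\,(p^{i+1},a^{i+1})$$
at step $s$ defines a scenario. Denote its likelihood ratio and margin by $\rho_{i,m}$ and $D_{i,m}$. We have $\sum_{s\le t}\gamma_s(\Delta_s-\Delta_{s-1})=\min(d,\Delta_t)$ and $\Delta_t=D_i-D_{i+1}$, so
\begin{equation}
\label{eqn:hybridD}
D_{i,m}=\max\left(D_i-m/\beta_i,\ D_{i+1}\right).
\end{equation}
The inequality between arithmetic and geometric means gives
\begin{equation}
\label{eqn:hybridrho}
\rho_{i,m}\ge\rho_i\,e^{-\beta_{i+1}\min(d,\Delta_t)}\prod_{s\le t}\left(\frac{M_{s-1}}{M_s}\right)^{\gamma_s}\ge\frac{\rho_i\exp\left(-me^{1/n}\right)}{M^*_i}.
\end{equation}
The last step holds because $\prod_s(M_s/M_{s-1})^{\gamma_s}$ is either $M_t$ or a weighted geometric mean of two consecutive values of $M$.

\emph{Step 4: the probability of $B$.} We cover $B$ by five events, using \cref{eqn:three,eqn:wealth} throughout.
\begin{enumerate}
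\item $B$ holds and $D_N\ge0$. Then $\rho_N>8$, which by (i) has probability at most $1/8$.
\item $B$ holds and $D_0<0$. Then $1<\Gamma\rho_0e^{-\beta_0D_0}\le\Gamma\rho_0e^{-\kappa D_0/n}$. By H\"older's inequality, (ii) and (iii), the probability is at most
$$\Gamma\,\E_\nu\left[\rho_0\,1_{D_0<0}\,e^{-\kappa D_0/n}\right]\le\Gamma\alpha^{1-1/n}\,64^{1/n}\le8e\,\Gamma\alpha\le22\,\Gamma\alpha.$$
\item $B$ holds and $\beta_iD_i\ge n$ for some $i<N$. Then $\rho_i>1/(\Gamma\alpha)$. By (i) the probability is at most $N\Gamma\alpha$.
\item $M^*_i>8N$ for some $i<N$. By \cref{eqn:max} the probability is at most $1/8$.
\item $B$ holds and none of the above occurs. Then $D_0\ge0>D_N$, so there are $i<N$ and $m\in\{1,\dots,n\}$ with $m-1\le\beta_iD_i<m$ and $D_{i+1}<0$. By \cref{eqn:hybridD}, $D_{i,m}<0$. Also $\rho_i>e^{m-1}/\Gamma$, so \cref{eqn:hybridrho} gives
$$\rho_{i,m}\ge\frac{\exp\left(-1-n(e^{1/n}-1)\right)}{8N\Gamma}\ge\frac1{80N\Gamma},$$
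where we used $n(e^{1/n}-1)\le2(\sqrt e-1)<1.3$ and $e^{2.3}<10$. By (ii), each of the $nN$ pairs $(i,m)$ contributes probability at most $80N\Gamma\alpha$.
\end{enumerate}
Since $n\ge2$ and $N\ge4$, we have $22+N\le nN^2$. Hence $\nu(B)\le1/4+81\,nN^2\,\Gamma\alpha=1/2$.
\end{proof}

\section{Heavy Tailed Dominance}
\label{app:heavy}

\subsection{Proof of \cref{lem:normal}}

\normalform*
\begin{proof}
Let $\bar m\in\{1,\infty\}$ be the bound on the mean. If $U(h)=0$, then $U$ vanishes on all extensions of $h$ and any forecast will do. Otherwise it suffices to bound $f(z)\doteq U(hz)/U(h)$ by one permitted factor.

The convex hull of the points $(x(z),f(z))$ is disjoint from the open convex set $\{(m,y):m<\bar m,\ y>e^{\lambda m}\}$, so a line separates them. The line is not vertical, because the open set projects onto $(-\infty,\bar m)$, which contains $x(z_\circ)=0$. Hence there are $c,\beta$ with $f\le c+\beta x$ and with $c+\beta m\le e^{\lambda m}$ for all $m<\bar m$. Letting $m\to-\infty$ shows that either $\beta>0$, or $\beta=0$ and $c\le0$. In the second case $f=0$ and there is nothing to prove. In the first, raise $c$ until the line touches $e^{\lambda m}$ at some real $m_0\le\bar m$.

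If $m_0<\bar m$, the line is the tangent $e^{\lambda m_0}(1+\lambda(x-m_0))$, and $f(z_\circ)\ge0$ forces $m_0\le1/\lambda$. The derivative of this expression in $m_0$ has the sign of $x-m_0$, so moving $m_0$ to the nearest point of $[0,\sup_zx(z)]$ preserves the bound. If $m_0=\bar m=1$, the line is $e^\lambda(1+\gamma(x-1))$ with $\gamma\ge\lambda$, and $f(z_\circ)\ge0$ forces $\gamma\le1$.
\end{proof}

\subsection{Proof of \cref{cor:dominance}}

\dominance*
\begin{proof}
By \cref{thm:complete,lem:normal}, there are forecasters such that for each $0\le a<L(h)$, some $\lambda_j\ge1/(8nL(h))$ has $\lambda_j(S-a)-G_j\ge\ell_*$. With $w'\doteq S-a$ this reads $(\ell_*+G_j)/\lambda_j\le w'$. Letting $a\uparrow L(h)$ proves \cref{eqn:lower}.

Since $G_j\ge0$, the same $j$ has $\lambda_j\ge\ell_*/w'$. The function
$$\phi(\lambda)\doteq\frac{\ell-\ell_*+\log(3n)+2\log(1+|\log\lambda|)}{\lambda}$$
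is decreasing, because its numerator is at least $2$ and is $2$-Lipschitz in $\log\lambda$. By \cref{eqn:upper},
$$S-\tilde L\le w'+\phi(\lambda_j)\le w'+\phi(\ell_*/w').$$
Now let $w'\downarrow w$. Here $w>0$, by $L(h)>0$ and the first inequality of \cref{thm:fixed} applied to $R=\{h\}$.
\end{proof}

\subsection{Proof of \cref{cor:oracle}}

\oracle*
\begin{proof}
Fix $\lambda=\lambda_j$, let $\hat X$ be the corresponding forecaster from \cref{cor:dominance}, and write $m=\hat X^*_s(\lambda)$. The quantity $c\doteq\E_{s-1}[(1+\lambda(X_s-m))^{-1}]$ is at most $1$. By continuity it equals $1$ unless $m=1/\lambda$, in which case $m\ge\hat X_s$. In both cases
$$\E_{s-1}\left[\frac{e^{\lambda\hat X_s}(1+\lambda(X_s-\hat X_s))}{e^{\lambda m}(1+\lambda(X_s-m))}\right]=e^{\lambda(\hat X_s-m)}\big(1+c\lambda(m-\hat X_s)\big)\le1.$$
So $\exp(G^*_j-G_j)$ is a non-negative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$ we have $G_j\ge G^*_j-\log(1/(\delta\pi_j))$ for all $j$ and $t$. Substitute this in \cref{eqn:lower}.
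\end{proof}

\subsection{Proof of \cref{lem:borel}}

\borel*
\begin{proof}
Take countably valued Borel maps $d_m:\cZ\to\cZ$ with $d_m(z)\to z$, and let $h^m$ be $h$ with $d_m$ applied to each symbol. The original forecasts at $h^m$ form countably many bounded sequences, indexed by $m$, of Borel functions of $h$. A bounded sequence of Borel functions converges along a subsequence with Borel indices: let the $k$-th index be the first one, after its predecessor, at which the sequence is within $1/k$ of its lower limit (a device of \citet{kabanov2001}). A diagonal argument handles countably many sequences.

Apply this by induction on the length of $h$, extracting the subsequence for $hz$ from the subsequence for $h$, and define the new forecasts at $h$ as the limits. They are Borel. Along the subsequence for $h$, the observations and original forecasts of $h^m$ converge to the observations and new forecasts of $h$, and $L(h^m)\to L(h)$. The product in \cref{eqn:heavy} and the loss $V$ are continuous in these quantities. So the inequality of \cref{cor:one} passes to the limit. So does the conclusion of \cref{thm:complete}, since for fixed $a<L(h)$ and large $m$ the index $j$ lies in a fixed finite set. \Cref{cor:dominance} follows from that conclusion as before.
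\end{proof}

\section{Fixed Confidence Level}
\label{app:fixed}

\subsection{A reflection estimate}

The following is a form of the martingale invariance principle in terms of realized quadratic variation. The proof is the usual Gaussian interpolation, cf.\ \citet{bolthausen1982}.

\begin{lemma}
\label{lem:reflect}
Let $Y$ be a martingale with $Y_0=0$ and increments $|\xi_s|\le1$, and let $[Y]_t\doteq\sum_{s\le t}\xi_s^2$. For $v\ge64$ and $w\ge0$, let $p\doteq\Pr(\exists t:Y_t>w,\ [Y]_t\le v)$. There is an absolute constant $C$ such that
$$p\le2\Phi(-w/\sqrt v)+Cv^{-1/6}.$$
If $[Y]_{t_0}=v$ almost surely for some fixed $t_0$, then also $p\ge2\Phi(-w/\sqrt v)-Cv^{-1/6}$.
\end{lemma}
\begin{proof}
For $a\in\{0,v^{1/3}\}$ let $u(y,\tau)\doteq2\Phi((y-w-a)/\sqrt\tau)$. Then $u_\tau=u_{yy}/2$ and $|\partial_y^ku|=O(\tau^{-k/2})$ for $k\le4$. For $\tau\ge2$ and $|\xi|\le1$, Taylor expansion gives
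$$u(y+\xi,\tau-\xi^2)=u(y,\tau)+u_y(y,\tau)\,\xi+O\big(\xi^2\tau^{-3/2}\big).$$
Let $\tau_t\doteq v+v^{1/3}-[Y]_t$. Let $T$ be the first $t$ with $Y_t>w$ or $[Y]_t>v$, capped at a fixed $t_0$. For $s\le T$ we have $\tau_{s-1}\ge v^{1/3}\ge4$, and
$$\sum_{s\le T}\xi_s^2\,\tau_{s-1}^{-3/2}\le\int_{v^{1/3}-1}^\infty\tau^{-3/2}\,d\tau=O(v^{-1/6}).$$
The terms $u_y\xi$ have conditional mean zero. Therefore
$$\E\,u(Y_T,\tau_T)=u(0,\tau_0)+O(v^{-1/6})=2\Phi(-w/\sqrt v)+O(v^{-1/6}).$$
The second equality is uniform in $w$ because $\Phi'(y)$ and $y\Phi'(y)$ are bounded.

Take $a=0$. If the event defining $p$ occurs by time $t_0$, then $Y_T>w$ and $u(Y_T,\tau_T)\ge1$. Letting $t_0\to\infty$ gives the upper bound. For the lower bound take $a=v^{1/3}$. We always have $Y_T\le w+1$, so $u(Y_T,\tau_T)\le1$. Off the event, $Y_T\le w$ and $\tau_T=v^{1/3}$, so $u(Y_T,\tau_T)\le2\Phi(-v^{1/6})=O(v^{-1/6})$.
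\end{proof}

\subsection{Proof of \cref{thm:fixed}}

\fixedlevel*
\begin{proof}
\emph{Large observations.} The process that follows $h$ deterministically has $A(h)=S(h)$, so every slack is non-negative. Suppose $h$ contains an observation $X_s>0$. Modify this process at step $s$ only, so that it emits $z_s$ with probability $p\in(\alpha,1)$ and $z_\circ$ otherwise. It reaches $h$ with probability $p>\alpha$, so $L(h)\le A(h)=S(h)-(1-p)X_s$. Letting $p\downarrow\alpha$ gives $w_\alpha(R)\ge(1-\alpha)b$.

The case $b=0$ is trivial, so by scaling we may assume $b=1$. Clipping does not increase the loss on $R$, so we may restrict to forecasters with values in $[0,1]$. By compactness of this set of forecasters, the infimum defining $v$ is attained, and $v$ is the supremum of $v(R')$ over finite $R'\subset R$.

\emph{Lower bound.} Suppose $L$ has slack at most $w$ on $R$. Take a finite $R'\subset R$ and let $v'\doteq v(R')$. The function $\E_\nu V$ is linear in the distribution $\nu$ on $R'$, and is continuous and convex in the finitely many relevant forecasts. So it has a saddle point $(\hat X,\nu)$. Define $T$, $\sigma$ and $q_u$ from $\nu$ as in Step 1 of the proof of \cref{lem:stage}. Since $\hat X$ is a best response to $\nu$, $\hat X(u)$ is the mean of $x$ under $q_u$ for each $u\in T$. Since $\nu$ is a best response to $\hat X$, we have $V=v'$ on the support of $\nu$. Thus, under $\nu$, the process $Y_t\doteq\sum_{s\le t}(X_s-\hat X_s)$, held constant after $H$ ends, is a martingale whose total quadratic variation is \emph{exactly} $v'$.

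Consider the process that uses the laws $q_u$ while the history is in $T$ and $Y$ has not exceeded $w$. If $Y$ exceeds $w$ during this phase, the process moves deterministically to a member of the support of $\nu$ that extends or equals the current history. Elsewhere it is arbitrary. Deterministic steps leave $S-A$ unchanged, so on arrival $S-A>w\ge S-L$ and coverage fails. Until $Y$ exceeds $w$, a sample from $\nu$ is this process stopped independently according to $\sigma$. Hence $\nu(\max_tY_t>w)\le\alpha$.

For $v'\ge64$, \cref{lem:reflect} now gives $2\Phi(-w/\sqrt{v'})\le\alpha+Cv'^{-1/6}$. Since $\Phi^{-1}$ is Lipschitz near $\alpha/2$, we obtain $w\ge\zeta_\alpha\sqrt{v'}-C_\alpha(1+v'^{1/3})$ for $v'$ above a threshold depending on $\alpha$. Enlarging $C_\alpha$ covers smaller $v'$, because $w\ge0$. Let $v'\to v$. This also settles the case $v=\infty$.

\emph{Upper bound.} Let $\hat X$ attain $v$, and set $L\doteq S-w$ on $R$ and $L\doteq0$ elsewhere. Under an arbitrary process, let $X'_s\doteq\min(X_s,1)$ have conditional mean $\mu_s$. Put $\xi_s\doteq X'_s-\mu_s$, $Y_t\doteq\sum_{s\le t}\xi_s$, $\delta_s\doteq\mu_s-\hat X_s$ and $V'_t\doteq\sum_{s\le t}(X'_s-\hat X_s)^2$. By Hoeffding's lemma,
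$$\exp\left(2([Y]_t-V'_t)\right)=\prod_{s\le t}\exp\left(-4\delta_s\xi_s-2\delta_s^2\right)$$
is a supermartingale. So for any $\bar v\ge\max(v,64)$, with probability at least $1-\bar v^{-2}$ we have $[Y]_t\le V'_t+\log\bar v$ for all $t$. If coverage fails at time $t$, then $H_t\in R$. In that case no observation has been truncated, $V'_t\le\bar v$, and $Y_t\ge S-A>w$. By \cref{lem:reflect} the probability of failure is at most
$$\bar v^{-2}+2\Phi\left(-w/\sqrt{\bar v+\log\bar v}\right)+C\bar v^{-1/6}.$$
This is at most $\alpha$ for $w=\zeta_\alpha\sqrt{\bar v}+C_\alpha\bar v^{1/3}$, provided $\bar v$ is at least some $v_\alpha\ge64$. Take $\bar v=\max(v,v_\alpha)$ and enlarge $C_\alpha$.

Finally, $w_\alpha(R)\asymp\sqrt v+b$ follows from the second inequality when $\sqrt v/b$ is large, and from both inequalities otherwise.
\end{proof}

\subsection{Proof of \cref{cor:one}}

We use a standard consequence of the fact that square loss on $[0,1]$ is $\frac12$-exp-concave \citep[Section 3.3]{cesa2006}. Given countably many $[0,1]$-valued forecasters with losses $V_k$, and weights $\omega_k>0$ of total mass at most $1$, their exponentially weighted average satisfies
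\begin{equation}
\label{eqn:aggregate}
V(h)\le V_k(h)+2\log(1/\omega_k)\qquad\text{for all $k$ and $h$}.
\end{equation}

\oneforecaster*
\begin{proof}
For integers $k\ge1$ let $R_k\doteq\{h:S(h)-L(h)\le k\}$, ignoring empty sets. Since $w_\alpha(R_k)\le k$ and $b(R_k)\le1$, \cref{thm:fixed} gives $\zeta_\alpha\sqrt{v(R_k)}\le k+O_\alpha(k^{2/3})$. Aggregate forecasters attaining $v(R_k)$, with $\omega_k=1/(k(k+1))$. For a history with slack $w$, take $k=\lfloor w\rfloor+1$ in \cref{eqn:aggregate} to get
$$\zeta_\alpha\sqrt{V(h)}\le w+O_\alpha\big((1+w)^{2/3}\big).$$
If $w\ge\zeta_\alpha\sqrt{V(h)}$ there is nothing to prove. Otherwise the error term is $O_\alpha(1+V(h)^{1/3})$.
\end{proof}

\subsection{Proof of \cref{prop:missing}}

\missing*
\begin{proof}
Fix $\alpha$ and let $t\to\infty$. The constant forecast $1/2$ shows $v(\{0,1\}^t)\le t/4$, so by \cref{thm:fixed} some $L$ has slack at most $w=(\zeta_\alpha+o(1))\sqrt t/2$ on $\{0,1\}^t$. Suppose \cref{thm:complete} held with $c>0$ in place of $\ell_*$. As in \cref{eqn:lower}, there would be $\lambda_j$-forecasters with values in $[0,1]$ such that $w\ge\inf_j(c+G_j)/\lambda_j$ on every $h\in\{0,1\}^t$ with $L(h)>0$.

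Aggregate these forecasters with weights $\pi_j/2$, together with the zero forecaster with weight $1/2$. Choose $h$ bit by bit, each bit at distance at least $1/2$ from the aggregated forecast. By \cref{eqn:aggregate}, $V_j(h)\ge t/4-2\log(2/\pi_j)$ for all $j$, and $S(h)\ge t/4-2\log2$. In particular $L(h)>0$ for large $t$. There are three ranges of bets.
\begin{enumerate}
\item If $\lambda_j\le1/t$, then $(c+G_j)/\lambda_j\ge ct$.
\item If $\lambda_j\ge6$, each observation equal to $1$ contributes at least $g(\lambda_j-1)\ge\lambda_j/2$ to $G_j$. So $(c+G_j)/\lambda_j\ge S(h)/2$.
\item Otherwise $V_j\ge(1-o(1))t/4$, uniformly in $j$. Since $g(y)\ge y^2/(2(1+\lambda_j))$ for $-1\le y\le\lambda_j$,
$$\frac{c+G_j}{\lambda_j}\ge c\,\frac{1+\lambda_j}{\lambda_j}+\frac{V_j}{2}\,\frac{\lambda_j}{1+\lambda_j}-c\ge\sqrt{2cV_j}-c.$$
\end{enumerate}
Hence $w\ge(\sqrt{2c}-o(1))\sqrt t/2$, which forces $c\le\zeta_\alpha^2/2$.
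\end{proof}

\end{document}
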